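# MINIMAX REGRET OF ADAPTIVE TOTAL LEAST SQUARES: A DISTRIBUTION-FREE BOUND AND A SHARP GAUSSIAN CONSTANT

Claude

*Autonomous unpublished manuscript*

**Abstract**

A $p\times q$ mean matrix $M$, with $p\ge q$, is observed with additive errors whose rows are independent and identically distributed with mean zero and covariance $\sigma^2I_q$. Beran (2008) showed that, for fixed $q$, an adaptive total least squares estimator approaches the risk of the best fixed projection of the data. This paper asks how small the excess risk, or regret, can be made uniformly in $M$ when $\sigma^2$ is known. For every error distribution and all $p\ge q\ge2$, the minimax regret among data-dependent orthogonal projections is found up to a universal factor, and Beran's estimator attains it up to that factor. For Gaussian errors, with $q\to\infty$ and $q/p\to0$, the minimax regret among total least squares fits of data-dependent rank is $(c_*+o(1))\sigma^2(q/p)^{1/2}$, where $c_*\approx0.4707$ is determined by an explicit equation. Beran's rule has constant at least $0.543$. A rule based on Stein's unbiased risk estimate attains $c_*$. No restriction is placed on the rank or size of $M$. The constant comes from the exact solution of an extremal problem for free convolution.

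## 1 INTRODUCTION

Suppose that the $p\times q$ data matrix $X$, with $p\ge q$, satisfies
$$X=M+E,\tag{1}$$
where $M$ is constant and unknown. Throughout, the rows $e_1',\dots,e_p'$ of $E$ are independent and identically distributed, with mean zero and covariance $\sigma^2I_q$. Write $|\cdot|$, $|\cdot|_s$ and $|\cdot|_*$ for the Frobenius, spectral and trace norms, and $B_+$ for the positive part of a symmetric matrix $B$. An estimator $\hat M$ incurs the loss $L(\hat M,M)=(pq)^{-1}|\hat M-M|^2$.

Let $l_1\ge\dots\ge l_q$ and $\hat l_1\ge\dots\ge\hat l_q$ be the singular values of $M$ and $X$. The *total least squares (TLS) fit* $\hat M(k)$ keeps the first $k$ terms in the singular value decomposition of $X$. It is a *projection estimator*, meaning that it has the form $X\hat A$ for a data-dependent orthogonal projection $\hat A$ of $\mathbb R^q$. The least risk of $XA$ over nonrandom orthogonal projections $A$ is the *oracle TLS risk*
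$$\tilde r(M)=q^{-1}\sum_{j=1}^q\min(\sigma^2,l_j^2/p).\tag{2}$$
Define the *regret* of an estimator by
$$\operatorname{Reg}(\hat M,M)=\mathbb EL(\hat M,M)-\tilde r(M).$$

Beran (2008) introduced the adaptive TLS estimator
$$\hat M_B=\hat M(\hat k_B),\qquad \hat k_B=\#\{j:\hat l_j^2>2p\hat\sigma^2\},\tag{3}$$
where $\hat\sigma^2$ estimates $\sigma^2$ consistently. He proved that its regret tends to zero as $p\to\infty$, for fixed $q$ and bounded signal-to-noise ratio. How much smaller could the regret be with a better choice of rank, or of projection?

The first answer holds for every error distribution. Let
$$\Delta=q^{-1}\,\mathbb E\operatorname{tr}(p^{-1}E'E-\sigma^2I_q)_+ .\tag{4}$$
Sections 2 and 3 show that, for $p\ge q\ge2$ and $\hat\sigma^2=\sigma^2$,
$$\Delta\le\inf_{\hat A}\sup_M\operatorname{Reg}(X\hat A,M)\le\sup_M\operatorname{Reg}(\hat M_B,M)\le C\Delta,\tag{5}$$
where $C$ is universal. The infimum includes rules that know the error distribution. Moreover, $\Delta$ is never of smaller order than $\sigma^2(q/p)^{1/2}$.

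The second answer, which is the main result, gives the sharp constant. Let $\alpha_*\approx0.5746$ be the unique root in $(0,\pi/2)$ of
$$\Gamma(\alpha)=\alpha\sin\alpha-\frac{11}{18}\cos^3\alpha+\frac7{12}\cos\alpha-\frac{5\alpha}{12\sin\alpha},\tag{6}$$
and put
$$a_*=\sin\alpha_*,\qquad c_*=\sqrt3\,a_*/2\approx0.4707.$$
Suppose that the errors are Gaussian, $\sigma^2$ is known, $q\to\infty$ and $q/p\to0$. Section 4 proves that
$$\inf_{\hat k}\sup_M\operatorname{Reg}(\hat M(\hat k),M)=(c_*+o(1))\,\sigma^2(q/p)^{1/2}.\tag{7}$$
A least favorable matrix has half of its squared singular values at each of the points $\sigma^2\{p\pm a_*(3pq)^{1/2}\}$. The corresponding constant for $\hat M_B$ is at least $0.543$. A correction to Beran's estimated risk removes the gap.

Earlier sharp results on singular value truncation concern signals of fixed rank. Gavish and Donoho (2014) found the optimal hard threshold when $q$ is proportional to $p$. Donoho and Feldman (2022) studied optimal shrinkage for finitely many covariance spikes when the dimension ratio tends to zero. For arbitrary rank, Bunea, She and Wegkamp (2011) proved oracle inequalities for rank selection that hold up to multiplicative constants, and Reiss and Wahl (2020) bounded the related excess risk of principal components. These results do not give (5) or (7). A scalar relative of (7) is the minimax regret treatment choice problem of Hirano and Porter (2009). In the matrix problem, a positive fraction of the singular values interact at the threshold, so the regret is a nonlinear functional of their distribution.

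Several ingredients are borrowed. The corrected risk estimate uses the degrees of freedom formula of Mukherjee, Chen, Wang and Zhu (2015); see also Hansen (2018). Rank selection by unbiased risk estimation appears in Ulfarsson and Solo (2008). The limiting spectra and eigenvector overlaps are those of Pastur (1972) and Biane (1997, 1998), which Bun, Allez, Bouchaud and Potters (2016) applied to denoising. The main new step is to maximize the limiting regret over all signal spectra.

## 2 PROJECTION ESTIMATORS

This section bounds from below the maximum regret of every projection estimator. Only second moments are assumed.

### 2.1 Loss of a projection

If $A$ is an orthogonal projection, the two terms of $XA-M=EA-M(I_q-A)$ are orthogonal. Hence
$$|XA-M|^2=|M|^2-\operatorname{tr}[A(M'M-E'E)].$$
This is an algebraic identity, so $A$ may depend on the data. Together with (2), it gives
$$pq\{L(XA,M)-\tilde r(M)\}=\operatorname{tr}(M'M-p\sigma^2I_q)_+-\operatorname{tr}[A(M'M-E'E)].\tag{8}$$

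### 2.2 A lower bound for every error distribution

**THEOREM 2.1.** *Every projection estimator, randomized or not, satisfies*
$$\sup_M\operatorname{Reg}(X\hat A,M)\ge\Delta.\tag{9}$$
*There is a universal $c>0$ such that, whenever $p\ge q\ge2$,*
$$\Delta\ge c\,\sigma^2(q/p)^{1/2}.\tag{10}$$

*Proof.* Draw $M$ as an independent copy of $E$. We use the familiar symmetry between two identically distributed summands. Interchanging $M$ and $E$ preserves their joint distribution, leaves $X$ unchanged, and reverses the sign of $M'M-E'E$. The last term in (8) therefore has mean zero. The average regret under this prior is exactly $\Delta$, which proves (9).

For (10), take $\sigma=1$. The noncommutative Khintchine inequality of Lust-Piquard and Pisier (1991) has the following dual form. There is a universal $C_0$ such that, for symmetric matrices $U_i,V_i$ and independent uniform signs $\zeta_i$,
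$$\sum_i\operatorname{tr}(U_iV_i)\le C_0\,\Big|\sum_iV_i^2\Big|_s^{1/2}\;\mathbb E_\zeta\Big|\sum_i\zeta_iU_i\Big|_*.\tag{11}$$
Put $U_i=e_ie_i'-I_q$ and $S=E'E$. Since $\operatorname{tr}(S-pI_q)$ has mean zero, $\mathbb E|S-pI_q|_*=2pq\Delta$. Symmetrization gives $\mathbb E|\sum\zeta_iU_i|_*\le4pq\Delta$.

With probability at least $1-4\Delta$, we have $|S-pI_q|_*<pq/2$. On this event, let $\Pi$ project onto the eigenspaces of $S$ with eigenvalues at most $2p$. Its rank $n$ exceeds $q/2$, so $n\ge2$. Also
$$\operatorname{tr}(\Pi S)\ge pq-|S-pI_q|_*\ge pq/2.$$
Set $a_i=\Pi e_i$ and
$$V_i=|a_i|^{-1}(a_ia_i'-n^{-1}|a_i|^2\Pi),$$
with $V_i=0$ if $a_i=0$. Then
$$\sum_iV_i^2=(1-2/n)\Pi S\Pi+n^{-2}\operatorname{tr}(\Pi S)\Pi\le2pI_q,$$
$$\sum_i\operatorname{tr}(U_iV_i)=(1-1/n)\sum_i|a_i|^3\ge\tfrac12p^{-1/2}(pq/2)^{3/2}.$$
Apply (11) conditionally on $E$ and take expectations. This yields $32C_0\Delta\ge(1-4\Delta)(q/p)^{1/2}$, which gives (10) with $c=(32C_0+4)^{-1}$. □

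## 3 ADAPTIVE ESTIMATORS

This section shows that (3) attains the lower bound up to a universal factor. It then defines the rank selector that will attain the sharp Gaussian constant.

### 3.1 Regret of Beran's estimator

**THEOREM 3.1.** *For every $M$ and every variance estimator $\hat\sigma^2$,*
$$\operatorname{Reg}(\hat M_B,M)\le3\Delta+8\sigma^2(q/p)^{1/2}+4\,\mathbb E|\hat\sigma^2-\sigma^2|.\tag{12}$$
*Consequently, (5) holds when $\hat\sigma^2=\sigma^2$ and $q\ge2$.*

*Proof.* Take $\sigma=1$, and write $M=\sum l_ju_jv_j'$ and $\hat M_B=X\hat A$. Let $P$ project onto the span of $\{v_j:l_j^2>p\}$. Put
$$Q=P-\hat A,\qquad x_j=|Qv_j|^2,\qquad \xi_j=|E'u_j|.$$
Then $x_j=|v_j'Qv_j|\le1$ and $\mathbb E\xi_j^2=q$. Define
$$T=\operatorname{tr}[Q(M'M-pI_q)]=\sum_j|l_j^2-p|\,x_j.$$

Because $\hat A$ maximizes $\operatorname{tr}[A(X'X-2p\hat\sigma^2I_q)]$ over projections, $\operatorname{tr}[Q(X'X-2p\hat\sigma^2I_q)]\le0$. Expanding $X'X$ gives
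$$T\le-\operatorname{tr}[Q(E'E-pI_q)]+2\sum_jl_j\xi_jx_j^{1/2}+2pq|\hat\sigma^2-1|.$$
The first term on the right has mean at most $pq\Delta$, because $P$ is nonrandom. Since $l_j\le p^{1/2}+|l_j^2-p|^{1/2}$, the second term is at most
$$2p^{1/2}\sum_j\xi_j+T/2+2\sum_j\xi_j^2.$$
Hence
$$\mathbb ET\le2pq\Delta+4p^{1/2}q^{3/2}+4q^2+4pq\,\mathbb E|\hat\sigma^2-1|.$$
By (8),
$$pq\operatorname{Reg}(\hat M_B,M)=\mathbb ET+\mathbb E\operatorname{tr}[\hat A(E'E-pI_q)]\le\mathbb ET+pq\Delta.$$
This proves (12). Theorem 2.1 supplies the rest of (5). □

### 3.2 A corrected estimated risk

Now let $\sigma^2$ be known and the errors Gaussian, so that the $\hat l_j$ are almost surely distinct. The rank $\hat k_B$ minimizes
$$\hat r(k)=(pq)^{-1}\Big[\sum_{j>k}\hat l_j^2+p\sigma^2(2k-q)\Big].$$
This criterion treats the singular vectors of $X$ as fixed. Allowing for their dependence on the data gives Stein's unbiased risk estimate,
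$$\hat r_*(k)=\hat r(k)+\frac{2\sigma^2}{pq}\sum_{i\le k<j}\frac{\hat l_i^2+\hat l_j^2}{\hat l_i^2-\hat l_j^2}.\tag{13}$$
Its unbiasedness will not be needed. Put
$$k(t)=\#\{j:\hat l_j^2>\sigma^2[2p+t(3pq)^{1/2}]\}.$$
Let $\hat k_*$ be the smallest minimizer of $\hat r_*$ over $\{k(t):|t|\le3\}$, and let $\hat M_*=\hat M(\hat k_*)$. In this notation, Beran's rank is $k(0)$.

## 4 ASYMPTOTIC THEORY

This section finds the minimax regret among TLS fits. Subsection 4.1 states the result, Subsection 4.2 describes the limiting problem, and Subsection 4.3 contains the proofs.

### 4.1 The minimax constant

The following assumptions are in force.

**G1** The entries of $E$ are independent $N(0,\sigma^2)$ variables. The variance is known, and $\hat\sigma^2=\sigma^2$ in (3).

**G2** As $p\to\infty$, $q\to\infty$ and $q/p\to0$.

**THEOREM 4.1.** *Suppose that G1 and G2 hold, and write $\delta_p=\sigma^2(q/p)^{1/2}$. With suprema taken over all $p\times q$ matrices,*
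$$\lim_{p\to\infty}\delta_p^{-1}\sup_M\Big\{\mathbb E\min_{0\le k\le q}L(\hat M(k),M)-\tilde r(M)\Big\}=c_*,\tag{14}$$
$$\lim_{p\to\infty}\delta_p^{-1}\sup_M\mathbb E\Big\{L(\hat M_*,M)-\min_{0\le k\le q}L(\hat M(k),M)\Big\}=0.\tag{15}$$
*Consequently, (7) holds and $\hat M_*$ attains it. On the other hand,*
$$\liminf_{p\to\infty}\delta_p^{-1}\sup_M\operatorname{Reg}(\hat M_B,M)\ge0.543.\tag{16}$$

By (14), the lower bound applies even to a rank chosen with knowledge of $M$. By (15), $\hat M_*$ is nowhere worse than $\hat M_B$ at the scale $\delta_p$. The matrices used for both lower bounds have $l_j^2/(p\sigma^2)\to1$ uniformly in $j$, so their signal-to-noise ratios are bounded.

### 4.2 The limiting regret

Take $\sigma=1$. By orthogonal invariance, we may assume in proving (14)–(16) that $M$ is rectangular diagonal with entries $l_j$. Put
$$h=(3pq)^{1/2},\qquad\epsilon=h/p,\qquad\tau=q^{-1}\operatorname{tr},$$
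$$\Theta=\frac{M'M-pI_q}{h},\qquad Y=\frac{X'X-2pI_q}{h},\qquad Z=\frac{E'E-pI_q}{h}.$$
Write $\Theta=\operatorname{diag}(\theta_j)$. Let $\mu_p$ and $\rho_p$ be the empirical eigenvalue distributions of $\Theta$ and $Y$. By (8),
$$L(\hat M(k(t)),M)-\tilde r(M)=\epsilon D_p(t),\qquad D_p(t)=\tau[\Theta_+-1_{(t,\infty)}(Y)(\Theta-Z)].\tag{17}$$

Some of the mass of $\mu_p$ may escape to infinity. We therefore consider any measure $\mu$ on $\mathbb R$ of mass $m\le1$, with Cauchy transform $G(\omega)=\int(\omega-\theta)^{-1}\mu(d\theta)$. The following facts are from Biane (1997), applied to the free convolution of $\mu/m$ with the semicircle law of variance $m$. They are trivial if $m=0$.

- For $z$ in the upper half-plane $\mathbb C^+$, the equation $\omega+G(\omega)=z$ has exactly one root $\omega(z)\in\mathbb C^+$. The functions $\omega(z)$ and $s(z)=z-\omega(z)$ are analytic and extend continuously to $\mathbb R$. Moreover, $|s|\le1$.
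- The function $s$ is the Cauchy transform of a measure $\rho$ of mass $m$, with density $\rho(y)=\operatorname{Im}\omega(y)/\pi\le1/\pi$.
- The function $\operatorname{Re}\omega(y)$ increases with $y$. Wherever $\rho(y)>0$, we have $\int|\omega(y)-\theta|^{-2}\mu(d\theta)=1$.

Let $\kappa_\theta$ be the probability measure with Cauchy transform $(\omega(z)-\theta)^{-1}$, and let $\Lambda(d\theta,dy)=\mu(d\theta)\kappa_\theta(dy)$. Its second marginal is $\rho$, and
$$\Lambda(d\theta,dy)=\frac{\mu(d\theta)\rho(dy)}{|\omega(y)-\theta|^2},\qquad\int\theta\,\Lambda(d\theta\mid y)=y-2\operatorname{Re}s(y).\tag{18}$$
Indeed, Stieltjes inversion gives the displayed density on $\{\rho>0\}$, and that density already accounts for the whole mass $m$. The second formula follows by taking real parts in $s=G(\omega)$ and using $y=\omega+s$.

Define
$$K(t)=\iint_{y>t>y'}\frac{\rho(dy)\rho(dy')}{y-y'}=\int_t^\infty\operatorname{Re}s(y)\,\rho(dy).\tag{19}$$
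For the equality, note that $\operatorname{Re}s$ is the $L^2$ limit, as $\delta\downarrow0$, of $\int_{|y-y'|>\delta}(y-y')^{-1}\rho(dy')$. The contribution from $y,y'>t$ cancels by antisymmetry.

The signed measure $N(dy)=\frac23\operatorname{Re}s(y)\rho(dy)$ has Cauchy transform $s^2/3$. This is because the two analytic functions have bounded imaginary parts with the same boundary values, and both vanish at $i\infty$. In particular, $N(\mathbb R)=0$.

The *limiting regret* is
$$D(\mu,t)=\int\theta\,[1\{\theta>0\}-1\{y>t\}]\,d\Lambda+\tfrac23K(t).\tag{20}$$
The integrand is nonnegative. By (18), for $|t|\le T$ and large $B$, the region $|\theta|>B$ contributes $O(1/B)$. Thus $D$ is finite. Equations (18) and (19) give
$$\frac{\partial}{\partial t}D(\mu,t)=\big[t-\tfrac83\operatorname{Re}s(t)\big]\rho(t).\tag{21}$$
Since $|s|\le1$, the minimum
$$D_*(\mu)=\min_tD(\mu,t)$$
is attained in $[-3,3]$.

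### 4.3 Proofs

Theorem 4.1 rests on three propositions. The first solves the extremal problem. The other two connect it with the matrix model.

**PROPOSITION 4.2.** *Every measure $\mu$ of mass at most one satisfies $D_*(\mu)\le a_*/2$. Equality holds for $\mu_*=(\delta_{a_*}+\delta_{-a_*})/2$.*

**PROPOSITION 4.3.** *Suppose that G1 and G2 hold and $\mu_p\to\mu$ vaguely. Then $\rho_p\to\rho$ vaguely in probability, and for every finite $T$,*
$$\mathbb E\sup_{|t|\le T}|D_p(t)-D(\mu,t)|\to0,\qquad\mathbb E\,\Big|\min_{t\in\mathbb R}D_p(t)-D_*(\mu)\Big|\to0.\tag{22}$$

**PROPOSITION 4.4.** *Under the same assumptions, choose $\hat t\in[-3,3]$ measurably with $k(\hat t)=\hat k_*$. Then $D(\mu,\hat t)\to D_*(\mu)$ in probability.*

**Proof of Proposition 4.2.** We bound $D_*(\mu)$ in two ways, using a central threshold and then two outer thresholds. A weighted average of the two bounds is sharp.

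*A central threshold.* For $x>0$, write $G(ix)=-b(x)-ig(x)$, where
$$g(x)=\int\frac{x\,\mu(d\theta)}{\theta^2+x^2},\qquad b(x)=\int\frac{\theta\,\mu(d\theta)}{\theta^2+x^2}.$$
The ratio $g(x)/x$ is nonincreasing. Let $v_0=\inf\{x>0:g(x)<x\}$. Then $g(v)\to v_0$ as $v\downarrow v_0$, including when $v_0=0$.

Fix $v>v_0$. The point $z=iv+G(iv)$ lies in $\mathbb C^+$, and $\omega(z)=iv$. Let $\bar D(v)$ be the mean of $D(\mu,t)$ when $t$ is Cauchy with location $\operatorname{Re}z$ and scale $\operatorname{Im}z$. Let $f$ be that Cauchy distribution function. Then
$$\bar D(v)=\int\Big[\theta_+-\theta\int f\,d\kappa_\theta\Big]\mu(d\theta)+\int f\,dN.$$
For a finite signed measure $\nu$ with Cauchy transform $G_\nu$,
$$\int f\,d\nu=\tfrac12\nu(\mathbb R)-\pi^{-1}\lim_{x\to\infty}\operatorname{Im}\int_z^{z+ix}G_\nu(\zeta)\,d\zeta.$$

Apply this formula to $\kappa_\theta$ and to $N$, and substitute $\zeta=\omega+G(\omega)$. The new path lies in $\mathbb C^+$, within bounded distance of the imaginary axis, and the integrands vanish at infinity. The path may therefore be moved to the ray from $iv$ to $i\infty$. This gives
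$$\pi\Big[\theta_+-\theta\int f\,d\kappa_\theta\Big]=\int_0^v\frac{\theta^2\,dx}{\theta^2+x^2}+\operatorname{Im}\int_{iv}^{i\infty}\frac{\theta\,G'(\omega)}{\omega-\theta}\,d\omega,$$
$$\pi\int f\,dN=-\tfrac13\operatorname{Im}\int_{iv}^{i\infty}G^2(1+G')\,d\omega.$$

On this ray, $|\theta/(\omega-\theta)|\le1$ and $|G'(\omega)|\le|\omega|^{-2}$. Fubini's theorem thus applies with no moment condition on $\mu$. Use $\int\theta(\omega-\theta)^{-1}\mu(d\theta)=\omega G-m$ and integrate by parts to obtain
$$\begin{aligned}\pi\bar D(v)={}&m[v-g(v)]+\tfrac12vg(v)^2+\tfrac19g(v)^3-\int_0^vxg(x)\,dx+\tfrac56\int_v^\infty g(x)^2dx\\&-\big[\tfrac12v+\tfrac13g(v)\big]b(v)^2-\tfrac56\int_v^\infty b(x)^2dx.\end{aligned}\tag{23}$$
Asymmetry of $\mu$ enters only through the second line, which is nonpositive. Letting $v\downarrow v_0$ gives $\pi D_*(\mu)\le J(v_0)$, where
$$J(v)=\tfrac{11}{18}v^3-\int_0^vxg(x)\,dx+\tfrac56\int_v^\infty g(x)^2dx.$$

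Now
$$J'(v)=\tfrac16[v-g(v)][11v+5g(v)],$$
so $v_0$ minimizes $J$. We may therefore replace $v_0$ by $v_*=\cos\alpha_*$, which does not depend on $\mu$.

Let $\bar\mu$ be the image of $\mu$ under $\theta\mapsto|\theta|$, with the missing mass $1-m$ placed at $\infty$. The Cauchy–Schwarz inequality, applied to $g(x)^2$, yields
$$\pi D_*(\mu)\le\int F\,d\bar\mu,\tag{24}$$
where
$$F(a)=\tfrac{11}{18}v_*^3-v_*+a\arctan\frac{v_*}a+\frac5{12}\Big[\frac{v_*}{a^2+v_*^2}+\frac1a\arctan\frac a{v_*}\Big]$$
is extended to $[0,\infty]$ by continuity. By (6),
$$F(a_*)=\pi a_*/2-\Gamma(\alpha_*)=\pi a_*/2.$$

*Outer thresholds.* Let $n_+=\mu(2,\infty)$. If $y>5$, then $\operatorname{Re}\omega(y)\ge4$. By (18),
$$\Lambda\{\theta\le2,\ y>5\}\le\rho(5,\infty)/4,$$
so $\rho(5,\infty)\le4n_+/3$. We bound the contributions to $D(\mu,5)$ separately.

- The region $0<\theta\le2$ contributes at most $\int_{(0,2]}\theta\,d\mu$.
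- The region $\theta>2$ contributes at most $8n_+$. For $\theta>8$, use (18) and $\theta/(\theta-6)^2\le2$.
- The region $\theta<0$ contributes at most $\rho(5,\infty)/16\le n_+/12$, because $|\theta|/(4+|\theta|)^2\le1/16$.
- By (19), $\frac23K(5)\le8n_+/9$.

Averaging the resulting bound with its reflection at $t=-5$ gives
$$D_*(\mu)\le\int\phi\,d\bar\mu,\qquad\phi(a)=\begin{cases}a/2,&a\le2,\\5,&a>2.\end{cases}\tag{25}$$

*Combining the bounds.* First we locate $\alpha_*$. On $(0,\pi/2)$,
$$\Gamma'(\alpha)=\alpha\cos\alpha+\tfrac{11}6\cos^2\alpha\sin\alpha+\frac{5\cos\alpha\,(\alpha-\sin\alpha\cos\alpha)}{12\sin^2\alpha}>0.$$
Direct evaluation gives $\Gamma(0.574)<-0.0007$ and $\Gamma(0.575)>0.0005$. Thus the root is unique, $0.574<\alpha_*<0.575$, and $0.8391<v_*<0.8398$. It follows that
$$\gamma=5/(12v_*^2)\in(0.59,0.60),\qquad F(a_*)>0.85,\qquad F(2)<0.64.$$

Put $a=v_*\tan\beta$ and $S(\beta)=\beta-\frac14\sin4\beta$. Since $S'=8\sin^2\beta\cos^2\beta$, the function $S$ increases and $S\le\frac83\sin^3\beta$. Differentiation gives
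$$F'(a)=\frac\pi2-\beta-\sin\beta\cos\beta-\gamma S(\beta)\cot^2\beta.\tag{26}$$
We need three consequences of this formula.

(i) The function $F$ is concave on $[0,0.8]$. On this interval $\cos\beta\ge0.72$, and the $\beta$-derivative of (26) is at most
$$-2\cos\beta\,[\cos\beta+\gamma(4\cos^3\beta-\tfrac83)]<0.$$

(ii) For $a\ge0.8$, we have $F'(a)\le-0.07/a^2$. Here $\beta\ge0.76$, so $S(\beta)>0.73$. Since $\cos x\sin^3x<0.33$,
$$\frac\pi2-\beta-\sin\beta\cos\beta=\int_\beta^{\pi/2}2\cos^2x\,dx\le0.33\cot^2\beta.$$
Hence $F'(a)\le-0.1\cot^2\beta=-0.1v_*^2/a^2$.

(iii) The number $\lambda=-F'(a_*)$ lies in $(0,0.009)$. Indeed, $F'(a_*)=\Phi(\alpha_*)$, where
$$\Phi(\alpha)=\frac\pi2-\alpha-\sin\alpha\cos\alpha-\frac{5S(\alpha)}{12\sin^2\alpha}.$$
The bound on $S$ shows that $\Phi$ decreases wherever $\cos\alpha>2/3$. Direct evaluation gives $\Phi(0.574)<-0.005$ and $\Phi(0.575)>-0.009$.

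Consider $F+2\lambda\phi$. On $[0,0.8]$ it is concave and stationary at $a_*$. On $[0.8,2]$ it decreases. On $(2,\infty]$ it is at most $0.64+0.09<F(a_*)$. Its maximum is therefore its value at $a_*$, namely $(\pi+2\lambda)a_*/2$. Adding $2\lambda$ times (25) to (24) proves $D_*(\mu)\le a_*/2$.

*Equality.* For $\mu_*$, we have $b=0$ and $v_0=v_*$. As $v\downarrow v_*$, the Cauchy distribution used in (23) converges to the point mass at zero. Since $D(\mu_*,\cdot)$ is bounded and continuous,
$$D(\mu_*,0)=F(a_*)/\pi=a_*/2.$$
Directly from (20), $D(\mu_*,\pm\infty)=a_*/2$ as well.

It remains to exclude the other thresholds. Where $\rho(t)>0$, write $u=\operatorname{Re}\omega(t)$ and $n=a_*^2+|\omega(t)|^2$. The condition $\int|\omega-\theta|^{-2}d\mu_*=1$ becomes
$$n^2-n=4a_*^2u^2.$$
Thus $n$ increases with $|u|$. The conditional mean in (18) equals $2a_*^2u/n$, so (21) becomes
$$\frac{\partial}{\partial t}D(\mu_*,t)=\frac{2u}3\Big(\frac{5a_*^2}n-1\Big)\rho(t).$$
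The function $u$ is odd and increasing in $t$. On $(0,\infty)$, the derivative can therefore change sign only from positive to negative, and the minimum is taken at an endpoint. Symmetry gives the same conclusion on $(-\infty,0)$. □

**Proof of Proposition 4.3.** We use a standard bound (Davidson and Szarek 2001). For a standard Gaussian $n\times q$ matrix with $n\ge q$, all singular values lie within $q^{1/2}+x$ of $n^{1/2}$, except with probability at most $2e^{-x^2/2}$. In particular, $|Z|_s$ and $p^{-1/2}|E|_s$ have bounded moments of every order.

Let $d_j$ be the $j$th coordinate vector of $\mathbb R^q$, and let $\nu_j$ be the spectral measure of $Y$ at $d_j$. Put
$$\Lambda_p=q^{-1}\sum_j\delta_{\theta_j}\otimes\nu_j,\qquad N_p(f)=\tau[f(Y)Z].$$
Then
$$D_p(t)=\int\theta\,[1\{\theta>0\}-1\{y>t\}]\,d\Lambda_p+N_p(1_{(t,\infty)}).\tag{27}$$

*Distant singular values.* Let
$$W=(I_q+X'X/p)^{-1/2}=(3I_q+\epsilon Y)^{-1/2}.$$
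Then $|W|_s\le1$ and $|MW|_s\le p^{1/2}+|E|_s$. Also
$$(Y-\theta_jI_q)d_j=Zd_j+h^{-1}M'Ed_j+h^{-1}E'Md_j.$$
Only the first $q$ entries of $Ed_j$ enter the middle term. Consequently,
$$\mathbb E|W(Y-\theta_jI_q)d_j|^2\le C(1+l_j^2/p)\le C(3+\epsilon\theta_j).$$
Equivalently,
$$\mathbb E\int\psi(y,\theta_j)\,\nu_j(dy)\le C,\qquad\psi(y,\theta)=\frac{(y-\theta)^2}{(3+\epsilon y)(3+\epsilon\theta)}.\tag{28}$$
The function $\psi$ increases when the interval between its arguments is enlarged. Hence, if $\epsilon T\le1$ and $|\theta_j|\ge2T$,
$$\mathbb E\,\nu_j\{y:y\operatorname{sgn}\theta_j\le T\}\le C(\theta_j^{-2}+\epsilon|\theta_j|^{-1}).\tag{29}$$

*Resolvents.* Fix $z\in\mathbb C^+$, and set $R=(zI_q-Y)^{-1}$ and $s_p=\tau R$. Fix $B$. The stochastic bounds in this step are uniform over the indices with $|\theta_j|\le B$.

Delete column $j$ from $X,E,M$ to obtain $X_0,E_0,M_0$. Let $Y_0$ be the corresponding minor of $Y$, and let $R_0$ be its resolvent. Let $\xi$ be column $j$ of $E$, and let $\eta'$ be row $j$ of $X_0$. Because $M$ is diagonal, $\eta$ is standard Gaussian. With $w=(l_j\eta+X_0'\xi)/h$, block inversion gives
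$$R_{jj}^{-1}=z-Y_{jj}-w'R_0w,\qquad(RZ)_{jj}=R_{jj}[Z_{jj}+h^{-1}w'R_0E_0'\xi].\tag{30}$$
Both $Y_{jj}-\theta_j$ and $Z_{jj}$ are $O_P(q^{-1/2})$.

From $X_0'X_0=2pI+hY_0$ we obtain
$$|R_0|_s\le C,\qquad|X_0R_0|_s\le Cp^{1/2},\qquad|X_0R_0X_0'|_s\le Cp.$$
Condition on $E_0$, and expand $h^2w'R_0w$ and $hw'R_0E_0'\xi$. The terms linear in $\xi$ are $O_P(pq^{1/2})$. So are the deviations of the quadratic terms from their conditional means, because their matrices have rank at most $q$. All these quantities are $o_P(h^2)$. The remaining terms are
$$\operatorname{tr}(X_0R_0X_0')=2p\operatorname{tr}R_0+O(qh),$$
$$\operatorname{tr}(X_0R_0E_0')=p\operatorname{tr}R_0+O_P(qh),$$
$$l_j^2\,\eta'R_0\eta=p\operatorname{tr}R_0+o_P(pq).$$

For the second formula, use $|E_0'E_0-pI|_s=O_P(h)$ and $|M_0R_0|_s=O_P(p^{1/2})$. Only the first $q$ rows of $E_0$ enter $\operatorname{tr}(M_0R_0E_0')$. For the third, delete row $j$ of $X_0$. This changes $Y_0$ by $\eta\eta'/h$, whose norm is $o_P(1)$, and makes the resolvent independent of $\eta$.

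By interlacing, $\operatorname{tr}R_0=qs_p+O(1)$. Since $q/h\to0$, (30) now gives
$$R_{jj}=(z-\theta_j-s_p)^{-1}+o_P(1),\qquad(RZ)_{jj}=R_{jj}s_p/3+o_P(1).\tag{31}$$
All terms are bounded in $L^2$, so the errors also vanish in $L^1$.

For $|\theta_j|>B$ and large $B$, (29) with $T=B/2$ gives $\mathbb E|Rd_j|^2\le C/B^2$ for all large $p$. Such indices contribute $O(1/B)$ in $L^1$ to both $s_p$ and $\tau(RZ)$. Averaging (31) over $j$ and letting $B\to\infty$ yields
$$s_p-G(z-s_p)\to0,\qquad\tau(RZ)-s_p^2/3\to0$$
in probability. Since $s_p$ is bounded and $\operatorname{Im}s_p\le0$, uniqueness of $\omega(z)$ implies $s_p\to s(z)$ in probability.

*Convergence of the regret.* The functions $y\mapsto(z-y)^{-1}$ and their conjugates span a dense subspace of $C_0(\mathbb R)$. Hence, in probability, $\rho_p\to\rho$ vaguely and $N_p(f)\to\int f\,dN$ for each $f\in C_0(\mathbb R)$.

For continuous, compactly supported $\chi\ge0$, (31) also shows that the $y$-marginal of $\chi(\theta)\Lambda_p$ converges weakly in probability to that of $\chi(\theta)\Lambda$. The limit has no atoms, so the distribution functions converge uniformly. By (29), the region $|\theta|>B\ge2T$ contributes at most $C(B^{-1}+\epsilon)$ to the expected supremum, over $|t|\le T$, of the integral in (27). That integral therefore converges as required in (22).

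For the last term of (27), let $f_B$ equal zero below $B$, equal one above $2B$, and be linear between. When $\epsilon B\le1$,
$$[f_B(y)-f_B(\theta)]^2\le25B^{-2}\psi(y,\theta).$$
Thus (28) gives $\mathbb E\,\tau[(f_B(Y)-f_B(\Theta))^2]\le C/B^2$. Also $\tau[f_B(\Theta)Z]\to0$ in $L^1$, since only diagonal entries of $Z$ occur. It follows that
$$\limsup_p\mathbb E|N_p(f_B)|\le C/B.$$

The function $1_{(t,\infty)}-f_B$ has compact support and one jump. Because $|N_p(f)|\le|Z|_s\int|f|\,d\rho_p$ and $\rho$ has bounded density, the jump can be smoothed with an error that is uniformly small for $|t|\le T$. Letting $B\to\infty$ shows that
$$N_p(1_{(t,\infty)})\to N(t,\infty)=\tfrac23K(t),$$
uniformly on $[-T,T]$ in probability. Domination by $|Z|_s$ gives convergence in $L^1$. This proves the first part of (22).

*Location of the best threshold.* Let $v$ be a unit eigenvector of $Y$ with eigenvalue $y$. By (8), including $v$ in the fit reduces the loss exactly when $|Mv|>|Ev|$. If $E_1$ consists of the first $q$ rows of $E$, then
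$$\big|hy-(|Mv|^2+|Ev|^2-2p)\big|\le2|Mv|\,|E_1|_s.$$
Uniformly in $v$,
$$\big||Ev|-p^{1/2}\big|\le(1+o_P(1))q^{1/2},\qquad|E_1|_s\le(2+o_P(1))q^{1/2}.$$
Hence $|Mv|\le|Ev|$ implies $y\le8/\sqrt3+o_P(1)$. Likewise, $|Mv|\ge|Ev|$ implies $y\ge-8/\sqrt3-o_P(1)$, because $x^2-2x|E_1|_s$ increases for $x\ge|E_1|_s$.

Since $8/\sqrt3<5$, the minimum of $D_p$ is attained in $[-5,5]$ with probability tending to one. The bounds $-|Z|_s\le\min_tD_p(t)\le D_p(0)$ supply uniform integrability. The second part of (22) follows from the first. □

**Proof of Proposition 4.4.** Let $y_1,\dots,y_q$ be the eigenvalues of $Y$. For $|t|\le3$, put
$$K_p(t)=q^{-2}\sum_{y_i>t\ge y_j}\frac1{y_i-y_j},\qquad H_p(t)=\int_{(-3,t]}y\,d\rho_p+\tfrac83(1+\epsilon t/2)K_p(t).$$
Substitute $\hat l_j^2=2p+hy_j$ into (13), and use $|y_i+y_j-2t|\le y_i-y_j$ in the double sum. This shows that $\epsilon^{-1}\hat r_*(k(t))$ differs from $H_p(t)$ by a term free of $t$ and an error of at most $\epsilon$. Therefore
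$$H_p(\hat t)\le\inf_{|t|\le3}H_p(t)+2\epsilon.$$
By (19) and (21), the continuous function
$$H(t)=\int_{-3}^ty\,d\rho+\tfrac83K(t)$$
differs from $D(\mu,t)$ by a constant.

By the subsequence criterion for convergence in probability, it suffices to consider realizations along which $\rho_p\to\rho$ vaguely. The first term of $H_p$ then converges uniformly.

If $t_p\to t$, approximate $(y-y')^{-1}$ from below by continuous functions with compact support in $\{y>t>y'\}$. This gives $\liminf K_p(t_p)\ge K(t)$, and hence $\liminf H_p(t_p)\ge H(t)$.

For the reverse comparison, let $\chi$ be a continuous probability density supported in $(-3,3)$. The kernel $(y-y')^{-1}\int_{y'}^y\chi$, extended continuously to the diagonal, belongs to $C_0(\mathbb R^2)$. The diagonal terms contribute $O(1/q)$. Therefore $\int K_p\chi\to\int K\chi$, and so $\int H_p\chi\to\int H\chi$. Concentrating $\chi$ near a minimizer of $H$ gives
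$$\limsup_p\inf_{|t|\le3}H_p(t)\le\min_{|t|\le3}H(t).$$
Every limit point of $\hat t$ thus minimizes $H$ on $[-3,3]$. □

**Proof of Theorem 4.1.** Every sequence of mean matrices has a subsequence along which $\mu_p$ converges vaguely to some $\mu$ of mass at most one. By Propositions 4.3 and 4.4, both $D_p(\hat t)$ and $\min_tD_p(t)$ converge in $L^1$ to $D_*(\mu)$ along that subsequence.

Almost surely, every rank equals $k(t)$ for some $t$. Since $\epsilon=\sqrt3(q/p)^{1/2}$, (17) proves (15), and Proposition 4.2 gives the upper bound in (14).

For the lower bound, give $\lfloor q/2\rfloor$ of the $l_j^2$ the value $p+a_*h$, and give the others the value $p-a_*h$. Then $\mu_p\to\mu_*$, and the equality case of Proposition 4.2 completes (14).

Finally, take $l_j^2=p+ah$ for every $j$, with $0<a<2$. Then $\mu=\delta_a$, and $\rho$ is the semicircle law of variance one centered at $a$. On its support, $\operatorname{Re}s(y)=(y-a)/2$. Hence
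$$D(\delta_a,0)=a\Big[\frac12-\frac{a(4-a^2)^{1/2}}{4\pi}-\frac{\arcsin(a/2)}\pi\Big]+\frac{(4-a^2)^{3/2}}{18\pi}.$$
At $a=0.7$, this exceeds $0.31355$. Since $\hat k_B=k(0)$, multiplication by $\sqrt3$ proves (16). □

## 5 FURTHER RESULTS

This section records some consequences of the bounds and what they leave open.

### 5.1 Arbitrary projections and total shrinkage

Under G1 and G2, the semicircle law of Bai and Yin (1988), together with the bounded moments of $|Z|_s$, gives $\Delta/\delta_p\to4/(3\pi)\approx0.4244$. By Theorems 2.1 and 4.1, the minimax regret among all projection estimators, divided by $\delta_p$, lies asymptotically between $4/(3\pi)$ and $c_*$. Allowing projections other than TLS fits can therefore reduce the maximum regret by less than ten percent. The exact constant for this larger class is not determined here.

Leaving the class of projections changes the rate. Under G1 and for $p\ge q+2$, the estimator $X[I_q-(p-q-1)\sigma^2(X'X)^{-1}]$ of Efron and Morris (1972) has risk
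$$\sigma^2-(pq)^{-1}(p-q-1)^2\sigma^4\,\mathbb E\operatorname{tr}(X'X)^{-1}.$$
By Jensen's inequality, this exceeds Beran's oracle total shrinkage risk, $q^{-1}\sigma^2\sum_jl_j^2/(p\sigma^2+l_j^2)$, by at most $2\sigma^2(q+1)/p$. Thus shrinkage approaches a better oracle at rate $q/p$, while no projection estimator approaches the TLS oracle uniformly at a rate faster than $(q/p)^{1/2}$.

### 5.2 Many columns and heavy tails

Let $\sigma^2$ be fixed and known, let $q\ge2$, and allow the error distribution to vary with $p$. By (5), some projection estimator has maximum regret tending to zero if and only if $\Delta\to0$. In that case, Beran's estimator does. By (10), this requires $q/p\to0$, whatever the error distribution.

Heavy tails slow the convergence further. The inequality $\operatorname{tr}B_+\ge(\operatorname{tr}B)_+$ and symmetrization give
$$\Delta\ge(4pq)^{-1}\,\mathbb E\max_{i\le p}\big||e_i|^2-q\sigma^2\big|.$$
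Fix $q$ and the error distribution, and suppose that $\mathbb P(|e_1|^2>x)$ is of order $x^{-\nu}$ with $1<\nu<2$. Then every projection estimator has maximum regret at least a constant multiple of $p^{1/\nu-1}$.
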